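# Decentralized Riemannian recursive momentum needs no clipping: optimal rates under infinite-variance noise on compact submanifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns online optimization over a compact submanifold by a network of $n$ nodes. The DPRSRM method of Deng and Hu clips its recursive gradient estimator and is analyzed under finite variance. We ask how heavy the noise can be before clipping becomes necessary. Suppose that the stochastic gradients and their same-sample differences have only $p$-th moments, for some $p\in(1,2]$. We prove that DPRSRM, without clipping or normalization, reaches an expected gradient norm of $\mathcal O((nK)^{-\frac{p-1}{2p-1}})$ in $K$ iterations, using one sample per node per iteration. A matching lower bound on unit spheres shows that no algorithm has a better dimension-free rate. The proof treats the estimation error as a linear perturbation of the objective. On a compact set, the cost of this perturbation is proportional to its size instead of its square. On the real line, the same iteration with the same parameters is polynomially slower for every $p<2$.

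## 1. Introduction

Many estimation tasks combine a geometric constraint with data that stream into the nodes of a network. Online principal component analysis is the standard example. Such tasks take the form

$$
\min\ \frac1n\sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad x_1=\dots=x_n,\quad x_i\in\mathcal M, \tag{1.1}
$$

where $\mathcal M\subset\mathbb R^N$ is a compact submanifold and node $i$ sees the nonconvex function $f_i$ only through stochastic gradients.

Deng and Hu [1] solve (1.1) by the decentralized projected Riemannian stochastic recursive momentum method (DPRSRM). Its estimator is stored in the ambient space, without vector transport, and is clipped to a ball of radius $B$ at every step. Clipping keeps the nodes in the region where projected averaging contracts. It also has a price: the admissible step size in [1] is proportional to $1/B$, and the first sample must be bounded. Yet the synthetic PCA experiment in [1] uses $B=10^8$. This suggests the following question.

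> *Does DPRSRM need its clipping step? If finite variance is enough to drop it, how heavy must the noise be before it is needed?*

We show that it is not needed for any moment order $p>1$, and that the unclipped method attains the optimal rate.

### 1.1 Related works

Decentralized stochastic gradient descent on the Stiefel manifold was analyzed in [4] for bounded stochastic gradients. Projection-based methods for compact submanifolds and their single-step consensus analysis come from [2, 3]. A landing method with linear speedup, but without variance reduction, is given in [5].

Recursive momentum was introduced in [6] and carried to manifolds in [7]. An ambient-space version for bounded stochastic gradients appears in [8]. In Euclidean space and under finite variance, combining recursive momentum with gradient tracking gives the gradient-norm rate $(nK)^{-1/3}$ [9].

For nonconvex problems whose noise has only $p$ moments, the optimal methods that we know of all transform the gradient or the step nonlinearly. Without same-sample smoothness, the optimal exponent is $\frac{p-1}{3p-2}$, attained by clipping [10] or normalization [11, 12]. Decentralized methods of these two kinds are studied in [16, 17]. With same-sample smoothness, normalized recursive momentum attains the exponent $\frac{p-1}{2p-1}$ [13, 14, 15], and [15] gives a Euclidean lower bound.

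Unmodified gradient methods tolerate heavy tails on bounded domains when the objective is *convex* [18, 19]. For nonconvex Hölder-smooth objectives, [19] obtains the slower exponent $\frac{p-1}{2p}$ for plain SGD.

### 1.2 Contribution

- We prove the rate $(nK)^{-\frac{p-1}{2p-1}}$ for DPRSRM for every $p\in(1,2]$. The bound is uniform over all sufficiently large clipping radii, including $B=\infty$. To our knowledge, this is the first optimal nonconvex rate under infinite variance for a method with a linear estimator, a constant step size and no truncation of the step. Already for $p=2$, it removes the clipping and the bounded first sample from [1] and adds linear speedup.
- We prove a matching lower bound on unit spheres for all randomized algorithms that evaluate each sample at two points.
- We show that the upper bound fails on the real line when $p<2$, even for bounded objectives with bounded gradients.

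| Method | Domain | Moments | Safeguard | Gradient norm |
|---|---|---|---|---|
| [9] | $\mathbb R^N$, network | $p=2$ | none | $(nK)^{-1/3}$ |
| [13, 14, 15] | $\mathbb R^N$, one node | $1<p\le2$ | normalization | $K^{-\frac{p-1}{2p-1}}$ |
| [1] | compact submanifold, network | $p=2$ | clipping | $K^{-1/3}$ |
| This paper | compact submanifold, network | $1<p\le2$ | none | $(nK)^{-\frac{p-1}{2p-1}}$ |

*Table 1. Leading terms for recursive momentum methods. Logarithmic factors in earlier work are omitted.*

### 1.3 Notation

We write $f=\frac1n\sum_i f_i$. The orthogonal projector onto $T_x\mathcal M$ is $P_x$, and $\operatorname{grad}$ denotes the Riemannian gradient. The map $\Pi$ is a measurable choice of nearest point in $\mathcal M$.

For local vectors $x_1,\dots,x_n$, the stacked vector is $\mathbf x$ and the average is $\hat x$. We put $\bar x=\Pi(\hat x)$. The vectors $\hat{\mathbf x}$ and $\bar{\mathbf x}$ consist of $n$ copies of $\hat x$ and $\bar x$. The map $\operatorname{clip}_B$ is the projection onto the ball of radius $B$ about the origin, and $\operatorname{clip}_\infty$ is the identity.

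## 2. Preliminary

### 2.1 Stationary point

The point $\bar x$ minimizes $\sum_i\|x_i-y\|^2$ over $y\in\mathcal M$. As is customary with heavy tails, we measure errors by first moments.

**Definition 2.1.** A random $\mathbf x\in\mathcal M^n$ is *$\varepsilon$-stationary in mean* if

$$
\mathbb E\big[n^{-1/2}\|\mathbf x-\bar{\mathbf x}\|\big]\le\varepsilon
\quad\text{and}\quad
\mathbb E\|\operatorname{grad}f(\bar x)\|\le\varepsilon .
$$

The criterion in [1] uses the squares of these two quantities. For $p=2$ and $B=\infty$ we bound the squares as well.

### 2.2 Proximal smoothness

Let $\mathcal M$ be a compact $C^2$ submanifold without boundary. It lies in a ball of radius $D$ about the origin, the map $x\mapsto P_x$ is $L_P$-Lipschitz, and $\mathcal M$ is $R$-proximally smooth for some $R>0$. By [21, Theorems 4.8 and 4.18],

$$
\|(I-P_x)(y-x)\|\le\frac{\|y-x\|^2}{2R}\qquad(x,y\in\mathcal M), \tag{2.1}
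$$

and for $0<t<R$ the map $\Pi$ is $\frac R{R-t}$-Lipschitz on $\{z:\operatorname{dist}(z,\mathcal M)\le t\}$.

Let $x\in\mathcal M$, $w\in\mathbb R^N$ and $y=\Pi(x+w)$. The vector $y-x-w$ is normal at $y$ and has norm at most $\|w\|$. Hence

$$
\|y-x\|\le2\|w\|,\qquad \|P_x(y-x-w)\|\le2L_P\|w\|^2. \tag{2.2}
$$

For a unit sphere of any dimension, one can take $R=D=1$ and $L_P=2$.

## 3. Problem setup and DPRSRM without clipping

### 3.1 Problem setup

**Assumption 3.1.** The manifold is as in Section 2.2. There are positive constants $G,\Delta,L$ such that $\|\operatorname{grad}f_i\|\le G$, $\max f-\min f\le\Delta$, and

$$
f(y)\le f(x)+\langle\operatorname{grad}f(x),y-x\rangle+\tfrac L2\|y-x\|^2\qquad(x,y\in\mathcal M).
$$

Such constants exist whenever each $\nabla f_i$ is Lipschitz on the convex hull of $\mathcal M$, as assumed in [1].

**Assumption 3.2.** The mixing matrix $W$ is symmetric, nonnegative and stochastic, and $\sigma_2:=\|W-\frac1n\mathbf 1\mathbf 1^\top\|<1$.

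**Assumption 3.3.** The samples $\xi_{i,k}$ are independent. For some $p\in(1,2]$ and all $x,y\in\mathcal M$, the stochastic gradients satisfy $\mathbb E\,g_i(x,\xi_{i,k})=\operatorname{grad}f_i(x)$ and

$$
\mathbb E\|g_i(x,\xi_{i,k})-\operatorname{grad}f_i(x)\|^p\le\nu^p,\qquad
\mathbb E\|g_i(x,\xi_{i,k})-g_i(y,\xi_{i,k})\|^p\le L^p\|x-y\|^p .
$$

For $p=2$, these are the moment conditions of [1]. By Jensen's inequality, each $\operatorname{grad}f_i$ is $L$-Lipschitz.

Throughout, $c$ and $C$ denote positive constants that depend only on $p,R,D,L_P,G,\Delta,L,\nu,\sigma_2$. In particular, they do not depend on $n$, $K$ or $B$.

### 3.2 The algorithm

**Algorithm 1** (DPRSRM [1], with $B=\infty$ allowed). All nodes start at the same point $x_0\in\mathcal M$, with $s_{i,0}=d_{i,0}=\operatorname{clip}_B(g_i(x_0,\xi_{i,0}))$. For $k\ge0$, node $i$ computes

$$
\begin{aligned}
v_{i,k}&=P_{x_{i,k}}s_{i,k},\\
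x_{i,k+1}&=\Pi\Big(\sum_jW_{ij}x_{j,k}-\alpha v_{i,k}\Big),\\
q_{i,k+1}&=g_i(x_{i,k+1},\xi_{i,k+1})+(1-\tau)\big(d_{i,k}-g_i(x_{i,k},\xi_{i,k+1})\big),\\
d_{i,k+1}&=\operatorname{clip}_B(q_{i,k+1}),\\
s_{i,k+1}&=\sum_jW_{ij}s_{j,k}+d_{i,k+1}-d_{i,k}.
\end{aligned}
$$

The output is $\mathbf x_{k_*}$, where $k_*$ is an independent uniform index in $\{\lfloor K/2\rfloor,\dots,K-1\}$.

We use the parameters

$$
\eta=(nK)^{-\frac{p-1}{2p-1}},\qquad \alpha=n\,\eta^{\frac1{p-1}},\qquad \tau=\alpha\eta . \tag{3.1}
$$

They depend only on $n$, $K$ and $p$. They satisfy

$$
\alpha K=\eta^{-2},\qquad \tau K=\eta^{-1},\qquad K\tau^2=\alpha,\qquad K\tau^p=(n\eta)^{p-1},\qquad n\alpha^p=n^p\alpha\,\eta . \tag{3.2}
$$

### 3.3 Main results

In the next three statements, Assumptions 3.1–3.3 hold, $B\in[2G,\infty]$, and the parameters are given by (3.1). We also require

$$
n\eta\le c_0\quad\text{and}\quad n^p\alpha\le c_0 \tag{3.3}
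$$

for a sufficiently small constant $c_0\le1$. This holds once $K$ exceeds a polynomial in $n$.

**Theorem 3.4 (Consensus error).** With probability at least $1-Cn\alpha^p$, all nearest points used in the first $K$ iterations are unique. Moreover,

$$
\mathbb E\big[n^{-1/2}\|\mathbf x_{k_*}-\bar{\mathbf x}_{k_*}\|\big]\le C\eta,\qquad
\mathbb E\big[n^{-1}\|\mathbf x_{k_*}-\bar{\mathbf x}_{k_*}\|^2\big]\le Cn\alpha^p .
$$

**Theorem 3.5 (Optimality error).** We have

$$
\mathbb E\|\operatorname{grad}f(\bar x_{k_*})\|\le C\,(nK)^{-\frac{p-1}{2p-1}} .
$$

If $B=\infty$, then also $\mathbb E\|\operatorname{grad}f(\bar x_{k_*})\|^p\le C(\eta^p+n\alpha^p)$.

The term $n\alpha^p$ is $o(\eta^p)$ as $K\to\infty$ when $p<2$, and equals $n^3\eta^2$ when $p=2$. The following corollary is immediate.

**Corollary 3.6.** For all sufficiently small $\varepsilon$, depending on $n$, Algorithm 1 finds a point that is $\varepsilon$-stationary in mean with $\mathcal O\big(n^{-1}\varepsilon^{-\frac{2p-1}{p-1}}\big)$ oracle calls per node. For $p=2$, $B=\infty$ and fixed $n$, both mean-square errors of [1] are $\mathcal O(K^{-2/3})$.

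This rate cannot be improved by any algorithm, even a centralized one.

**Theorem 3.7 (Lower bound).** For every $p\in(1,2]$ and integer $Q\ge1$, there is a unit sphere $\mathcal M$ with the following property. Consider any randomized algorithm that draws $Q$ samples in turn, evaluates each at two adaptively chosen points of $\mathcal M$, and returns $\tilde x\in\mathcal M$. Then some instance with $f_1=\dots=f_n$, satisfying Assumptions 3.1 and 3.3 with $G=\Delta=L=\nu=1$, has

$$
\mathbb E\|\operatorname{grad}f(\tilde x)\|\ge c\,Q^{-\frac{p-1}{2p-1}},
$$

where $c$ is an absolute constant.

On unit spheres, the constant in Theorem 3.5 does not depend on the dimension. Taking $Q=nK$ therefore shows that the two bounds match.

Finally, the compactness hypothesis cannot be dropped.

**Proposition 3.8.** Let $p\in(1,2)$, $n=1$, $B=\infty$ and $\mathcal M=\mathbb R$, and use (3.1). For every large $K$, there is an instance that satisfies all the other assumptions with $G=L=1$, $\Delta=2$ and $\nu=10$, and for which

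$$
\mathbb E|f'(x_{k_*})|\ge c\,\eta^{(2+p)/4}.
$$

## 4. Outline of convergence analysis

Let $e_{i,k}=d_{i,k}-\operatorname{grad}f_i(x_{i,k})$. The usual descent inequality charges $\alpha\|\hat e_k\|^2$ per step. Without clipping, this quantity can have infinite mean.

We avoid the square by using the fact that DPRSRM does not transport its estimator. For a fixed ambient vector $e$,

$$
\operatorname{grad}f(x)+P_xe=\operatorname{grad}\big(f+\langle e,\cdot\rangle\big)(x).
$$

Up to network errors, the method therefore performs exact gradient descent on a tilted objective, and only changes of the tilt have to be paid for. New noise changes the tilt by a centered vector, which costs nothing in expectation. Forgetting changes it by $-\tau\hat e_k$, which costs at most $D\tau\|\hat e_k\|$. This is a perturbed Lyapunov function argument in the sense of stochastic approximation [23].

Let $\mathbb E_k$ denote expectation given all samples with time index at most $k$. These samples determine $\mathbf x_{k+1}$. Define

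$$
X_k=\tfrac1n\|\mathbf x_k-\bar{\mathbf x}_k\|^2,\quad
V_k=\tfrac1n\|\mathbf v_k\|^2,\quad
T_k=\tfrac1n\|\mathbf s_k-\hat{\mathbf d}_k\|^2,\quad
U_k=\tfrac1n\sum_i\|e_{i,k}\|^p,
$$

and put

$$
m_k=X_k+\alpha^2V_k,\qquad r_k=\tau^p+m_k^{p/2}.
$$

### 4.1 Consensus error

Set $\rho=2\sigma_2/(1+\sigma_2)<1$. For a small constant $\delta_0$, fixed in Appendix B, define the stopping time

$$
\kappa=\inf\{k\ge0:\|\mathbf e_k\|>\delta_0/\alpha\}.
$$

It is used only in the analysis. Before time $\kappa$, the consensus argument of [1, 3] applies.

**Lemma 4.1.** For $k<\kappa$, the nearest points used in iteration $k$ are unique, $\|\mathbf d_k\|\le1/(2\alpha)$, and

$$
X_{k+1}\le\rho X_k+\frac{4\alpha^2}{1-\rho}V_k . \tag{4.1}
$$

To prove Theorem 3.4, we still need to show that $\kappa$ rarely occurs before time $K$. This follows from the estimates in the next subsection.

### 4.2 Optimality error

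Let $o_{i,k}=q_{i,k}-d_{i,k}$ be the part removed by clipping, which is zero if $B=\infty$. Define $\zeta_{i,k+1}$ by

$$
e_{i,k+1}+o_{i,k+1}=(1-\tau)e_{i,k}+\zeta_{i,k+1}. \tag{4.2}
$$

Put $\mu_0=0$ and $\mu_{k+1}=(1-\tau)\mu_k+\hat\zeta_{k+1}$. Then

$$
\hat e_k=(1-\tau)^k\hat e_0+\mu_k-\sum_{j<k}(1-\tau)^{k-1-j}\hat o_{j+1}. \tag{4.3}
$$

Let $\gamma_k=\frac1n\sum_i\mathbb E_k\|o_{i,k+1}\|$, and define the potential

$$
\Phi_k=\frac1n\sum_i\big[f(x_{i,k})+\langle\hat e_k,x_{i,k}\rangle\big]+\frac{1-\rho}{16\alpha}X_k .
$$

**Lemma 4.2 (One-step inequalities).** On the event $\{k<\kappa\}$,

$$
\mathbb E_k\|\mu_{k+1}\|^p\le(1-\tau)\|\mu_k\|^p+Cn^{1-p}r_k, \tag{4.4}
$$

$$
\mathbb E_kU_{k+1}+c\gamma_k\le(1-\tau)U_k+Cr_k, \tag{4.5}
$$

$$
\mathbb E_k\big[T_{k+1}\mathbf 1_{\{k+1<\kappa\}}\big]\le\sigma_2T_k+C\alpha^{p-2}(r_k+\tau U_k), \tag{4.6}
$$

$$
\mathbb E_k\Phi_{k+1}\le\Phi_k-\frac c\alpha m_k+C\alpha T_k+D\big(\tau\|\hat e_k\|+\gamma_k\big), \tag{4.7}
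$$

$$
\|\operatorname{grad}f(\bar x_k)\|\le\|\hat e_k\|+C(V_k+X_k+T_k)^{1/2}. \tag{4.8}
$$

Lemmas 4.1 and 4.2 are proved in Appendix B. For a nonnegative process $Y$, write $\mathsf S[Y]=\mathbb E\sum_{k<\kappa\wedge K}Y_k$.

**Lemma 4.3.** We have

$$
\mathsf S[m]\le C\alpha,\quad
\mathsf S[T]\le\frac C\alpha,\quad
\mathsf S[\|\hat e\|]\le\frac C\tau,\quad
\mathsf S[\|\mu\|^p]\le CK\eta^p,\quad
\mathbb EU_{\kappa\wedge K}\le C .
$$

*Proof.* Set $Z=1+(\mathsf S[m]/\alpha)^{1/2}$ and $\omega=(n\eta)^{p-1}$. Both $Z$ and $\mathsf S[T]$ are finite, because $\mathbf d_k$ is bounded before time $\kappa$. We bound each quantity in terms of $Z$ and then bound $Z$.

By Hölder's inequality and (3.2),

$$
\mathsf S[r]\le K\tau^p+K^{1-p/2}\mathsf S[m]^{p/2}=\omega\big(1+(Z-1)^p\big)\le\omega Z^p .
$$

Summing (4.4) up to $\kappa\wedge K$ gives $\tau\mathsf S[\|\mu\|^p]\le C\eta^{p-1}Z^p$. Since $1/\tau=K\eta$, this and Hölder's inequality yield

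$$
\mathsf S[\|\mu\|^p]\le CK\eta^pZ^p,\qquad \tau\mathsf S[\|\mu\|]\le CZ . \tag{4.9}
$$

Clipping does not increase the distance to the true gradient, so $\mathbb EU_0\le\nu^p$. Summing (4.5) then gives

$$
\mathbb EU_{\kappa\wedge K}+\tau\mathsf S[U]+\mathsf S[\gamma]\le C(1+\omega Z^p). \tag{4.10}
$$

On $\{\kappa>0\}$ we have $T_0\le\alpha^{p-2}\frac1n\sum_i\|d_{i,0}\|^p$. Hence (4.6) and (4.10) give

$$
\alpha\mathsf S[T]\le C\alpha^{p-1}(1+\omega Z^p). \tag{4.11}
$$

Summing the geometric series in (4.3), we obtain

$$
\tau\mathsf S[\|\hat e\|]\le\nu+\tau\mathsf S[\|\mu\|]+\mathsf S[\gamma]\le C(Z+\omega Z^p). \tag{4.12}
$$

Finally, $X_0=0$ and $\|\hat e_k\|\le1+U_k$, so

$$
\mathbb E[\Phi_0-\Phi_{\kappa\wedge K}]\le\Delta+D\nu+D(1+\mathbb EU_{\kappa\wedge K}).
$$

Sum (4.7) and insert (4.10)–(4.12). This gives

$$
(Z-1)^2=\mathsf S[m]/\alpha\le C(Z+\omega Z^p)\le CZ+C\omega Z^2 .
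$$

For small $c_0$ we have $C\omega\le\frac14$, and therefore $Z\le C$. The remaining bounds follow from (4.9)–(4.12). ∎

*Proof of Theorem 3.4.* On $\{\kappa\le K\}$ we have $nU_\kappa\ge\|\mathbf e_\kappa\|^p>(\delta_0/\alpha)^p$, because $p\le2$. Markov's inequality, Lemma 4.3, (3.2) and (3.3) give

$$
\mathbb P(\kappa\le K)\le Cn\alpha^p\le C\eta . \tag{4.13}
$$

The uniqueness claim now follows from Lemma 4.1. Next,

$$
\mathbb E\big[X_{k_*}\mathbf 1_{\{k_*<\kappa\}}\big]\le\tfrac2K\mathsf S[m]\le C\tau^2,
$$

while $X_k\le4D^2$ always. Both moment bounds follow from (4.13), since $\tau\le\eta$ and $\tau^2\le n\alpha^p$. ∎

*Proof of Theorem 3.5.* By Lemma 4.3 and (3.2),

$$
\tfrac1K\mathsf S[V+X+T]\le C\eta^2,\qquad \tfrac1K\mathsf S[\|\hat e\|]\le C\eta .
$$

Use (4.8) on $\{k_*<\kappa\}$ and the bound $\|\operatorname{grad}f\|\le G$ on its complement. With Jensen's inequality and (4.13), this proves the first claim.

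If $B=\infty$, the last sum in (4.3) vanishes, and $(1-\tau)^{k_*}\le e^{1-1/(2\eta)}\le C\eta$. Lemma 4.3 then gives

$$
\mathbb E\big[\|\hat e_{k_*}\|^p\mathbf 1_{\{k_*<\kappa\}}\big]\le C\eta^p .
$$

Raising (4.8) to the power $p$ and using (4.13) proves the second claim. ∎

## 5. Lower bounds

### 5.1 All algorithms on the sphere

We use a randomly rotated chain whose next direction is revealed only by a rare sample. This technique is due to Carmon et al. and Arjevani et al. [20, 25]. The additional work here is to fit the chain into a unit sphere and to hide all critical points, including maxima and saddles.

*Proof of Theorem 3.7.* Put

$$
\ell=\big\lceil(8Q)^{\frac{p-1}{2p-1}}\big\rceil,\qquad \pi=\ell^{-\frac p{p-1}},\qquad a=\frac1{4\sqrt\ell}.
$$

Then $Q\pi\le\ell/8$.

**Step 1: a chain in the unit ball.** Fix smooth nondecreasing functions $\psi,\phi$ on $[0,\infty)$ such that:

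- $\psi=0$ on $[0,\frac2{64}]$ and $\psi=1$ on $[\frac3{64},\infty)$;
- $\phi(0)=0$, $\phi$ is constant on $[\frac1{16},\infty)$, and $\phi'\ge1+2\psi'$ on $[\frac2{64},\frac3{64}]$.

For $y$ in the unit ball of $\mathbb R^\ell$, let $z_j=\max\{y_j-a,0\}$. Let $z^{(t)}$ be $z$ with its first $t-1$ coordinates set to zero, and let $S_t=\|z^{(t)}\|^2$. With the conventions $S_{\ell+1}=y_{\ell+1}=0$, define

$$
w_0=1-\psi(S_1),\qquad w_t=\psi(S_t)-\psi(S_{t+1})\quad(1\le t\le\ell),
$$

$$
H_0=\sum_{t=1}^\ell\phi(S_t),\qquad H_1=\sum_{t=0}^\ell w_t\,y_{t+1}.
$$

The weights $w_t$ are nonnegative and sum to one, so $|H_1|\le1$.

We claim that the $C^{1,1}$ norms of $H_0/\ell$ and $H_1$ are bounded by absolute constants. This is clear for each $S_t$, and hence for $H_0/\ell$ and $w_0y_1$. For $t\ge1$, write $w_ty_{t+1}=z_t^2b_t$, where

$$
b_t=y_{t+1}\int_0^1\psi'(S_{t+1}+sz_t^2)\,ds .
$$

The functions $b_t$ are uniformly bounded in $C^{1,1}$. The gradient of $\sum_tz_t^2b_t$ is $2(z_tb_t)_t+\sum_tz_t^2\nabla b_t$. It is bounded and Lipschitz with absolute constants, because

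$$
\|z\|\le1,\qquad\|z-\tilde z\|\le\|y-\tilde y\|,\qquad\sum_t|z_t^2-\tilde z_t^2|\le2\|y-\tilde y\| .
$$

This proves the claim.

Let $h=\nabla(H_0+H_1)$. Summation by parts gives $H_1=y_1+\sum_{t\ge1}\psi(S_t)(y_{t+1}-y_t)$. Therefore

$$
h=(w_0,\dots,w_{\ell-1})+2\sum_{t=1}^\ell\big[\phi'(S_t)+\psi'(S_t)(y_{t+1}-y_t)\big]z^{(t)} .
$$

Every summand is entrywise nonnegative and supported on $\{j:S_j<\frac1{16}\}$. The restriction of $z$ to this set has norm at most $\frac14$, and $y_j\le z_j+a$. Thus

$$
\langle h,y\rangle\le\big(\tfrac14+a\sqrt\ell\big)\|h\|=\tfrac12\|h\| . \tag{5.1}
$$

Moreover,

$$
y_\ell<a\quad\Longrightarrow\quad\|h\|\ge\tfrac13 . \tag{5.2}
$$

Indeed, if some $S_t$ lies in $[\frac2{64},\frac3{64}]$, then $\|h\|\ge2\sqrt{S_t}>\frac13$. Otherwise some $w_t$ equals one, and $t<\ell$ because $S_\ell=0$.

**Step 2: transfer to the sphere.** Let $N=\ell+64\ell^2(2Q+1)$, and write points of the unit sphere as $x=(x^0,x')\in\mathbb R\times\mathbb R^{N-1}$. Let $u_1,\dots,u_\ell$ be orthonormal in $\mathbb R^{N-1}$, and put $y_j=\langle u_j,x'\rangle$.

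Fix a smooth odd nondecreasing function $\chi$ that equals the identity on $[0,\frac14]$ and is constant on $[\frac12,\infty)$. For $\xi\sim\mathrm{Bernoulli}(\pi)$, set

$$
F(x,\xi)=\chi(x^0)\Big[2+\frac1\ell\Big(H_0(y)+\frac\xi\pi H_1(y)\Big)\Big].
$$

Its mean is $F(x)=\chi(x^0)\Lambda(y)$, where $\Lambda=2+(H_0+H_1)/\ell\ge1$. The $L^p$ norm of $\xi/\pi$ is exactly $\ell$. By Step 1, an absolute constant multiple of $F$, with the Riemannian gradients of its samples as the oracle, satisfies Assumptions 3.1 and 3.3 with $G=\Delta=L=\nu=1$.

We claim that

$$
y_\ell<a\quad\Longrightarrow\quad\|\operatorname{grad}F(x)\|\ge\frac1{60\ell}. \tag{5.3}
$$

By symmetry, assume $x^0\ge0$. The two blocks of $\nabla F$ have norms $\chi'\Lambda$ and $\chi\|h\|/\ell$. Considering $x^0\le\frac14$ and $x^0>\frac14$ separately, (5.2) gives $\|\nabla F\|\ge1/(12\ell)$.

Put $\lambda=\langle\nabla F,x\rangle$, so that $\operatorname{grad}F=\nabla F-\lambda x$. By (5.1), and since $\chi'=0$ beyond $\frac12$,

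$$
\lambda\le\tfrac12\big(\chi'\Lambda+\chi\|h\|/\ell\big)\le\|\nabla F\|/\sqrt2 .
$$

If $\lambda\ge0$, it follows that $\|\operatorname{grad}F\|\ge\|\nabla F\|/\sqrt2$. If $\lambda<0$, the first coordinate of $\operatorname{grad}F$ is $\chi'\Lambda+|\lambda|x^0$. This is at least $1$ when $x^0\le\frac14$, and at least $|\lambda|/4$ otherwise. In the latter case,

$$
\|\nabla F\|\le\|\operatorname{grad}F\|+|\lambda|\le5\|\operatorname{grad}F\| .
$$

This proves (5.3).

**Step 3: the last direction stays hidden.** Choose the frame $(u_j)$ uniformly at random. Condition on the samples and on the algorithm's random seed. Define the *level* of a query, or of the output, as the number of earlier queries whose sample equals one. The total number of such queries has mean $2Q\pi\le\ell/4$. Hence, with probability at least $\frac34$, every level is less than $\ell$. Assume that this is so.

Consider a modified oracle that answers a query of level $t$ after replacing $z_j$ by zero for all $j>t$. Its answer involves only $u_1,\dots,u_t$ if the sample is zero, and only $u_1,\dots,u_{t+1}$ otherwise. In the modified run, a point of level $t$ is therefore a function of $u_1,\dots,u_t$. For $j>t$, this point satisfies $\mathbb Ey_j^2\le1/(N-\ell)$, so

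$$
\mathbb P(y_j\ge a)\le\frac{16\ell}{N-\ell}.
$$

Take a union bound over the $2Q+1$ points and the indices $j$. With conditional probability at least $\frac34$, every point has $y_j<a$ for all $j$ above its level. On this event the modified answers are the true answers. The two runs then coincide, and the output has $y_\ell<a$.

Thus (5.3) applies to $\tilde x$ with probability at least $\frac12$. Averaging over the frame gives a fixed instance with $\mathbb E\|\operatorname{grad}F(\tilde x)\|\ge1/(120\ell)$. ∎

### 5.2 The same iteration on the real line

On the line, a small tilt can lift the iterate over a long slope. A sawtooth objective then makes the recovery slow.

*Proof of Proposition 3.8.* Put $\beta=\eta^{1/2}$ and $\theta=\eta^{(2+p)/4}$. As $K\to\infty$, we have $\eta=o(\theta)$ and $\theta=o(\beta)$.

Let $f'$ be periodic, with one period defined as follows. It equals $\beta$ on $[0,1/\beta]$, falls with slope $-1$ to $-\theta$, equals $-\theta$ on an interval $I$ of length $(1+\beta^2-\theta^2)/\theta$, and rises with slope $1$ to $\beta$. Its mean is zero, so $f$ is periodic, with oscillation at most $2$.

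Take $g(x,\xi)=f'(x)+\xi$. Here $\xi=\pm10\beta/\tau$ with probability $\pi/2$ each, $\xi=0$ otherwise, and

$$
\pi=(\tau/\beta)^p=\tau\eta^{p/2}=\alpha\theta^2 .
$$

The assumptions hold with the stated constants, and the algorithm becomes

$$
x_{k+1}=x_k-\alpha\big(f'(x_k)+e_k\big),\qquad e_{k+1}=(1-\tau)e_k+\tau\xi_{k+1}.
$$

For $k\ge\lfloor K/2\rfloor$, Lemma A.1 gives $\mathbb E|e_k|^p\le C\eta^p$. Hence $\mathbb P(|e_k|>\theta/2)=o(1)$.

Let $M=\lfloor1/(4\pi)\rfloor$, so that $1/\tau=o(M)$ and $M=o(K)$. Suppose that $|f'(x_k)|<\theta$ and $|e_k|\le\theta/2$. After translation by a multiple of the period, $x_k\in[-2\beta,\,1/\beta+2\beta]$.

With conditional probability at least $c$, exactly one of the next $M$ samples is nonzero, and it is negative and lies in the first half of this window. We show that $x_{k+M}\in I$ on this event.

Throughout the window, $e_j\le\theta/2$. Since $x\mapsto x-\alpha f'(x)$ is nondecreasing, the iterate cannot cross from right to left a point where $f'=-\theta$. In particular, $x_j\ge-2\beta$.

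For $\lfloor1/(2\tau)\rfloor$ steps after the nonzero sample, we have $e_j\le\theta/2-5\beta$. Each of these steps advances the iterate by at least $3\alpha\beta$, for a total of at least $(\frac32-o(1))/\beta$. The iterate therefore passes the point $1/\beta+2\beta\in I$ and stays to its right.

On the other hand, the total advance during the window is at most

$$
\tfrac32\alpha\theta M+\frac{10\alpha\beta}\tau\le\frac3{8\theta}+\frac{10}\beta<\frac1{2\theta}.
$$

Since $|I|\ge1/\theta$, we conclude that $x_{k+M}\in I$.

Writing $a_k=\mathbb P(|f'(x_k)|\ge\theta)$, we have shown that $a_{k+M}\ge c(1-a_k-o(1))$. Thus $a_k+a_{k+M}$ is bounded below by a positive constant. Averaging over $k$ and using $M=o(K)$ proves the claim. ∎

## 6. Conclusions and limitations

DPRSRM does not need clipping to attain the optimal rate, even when the gradient noise has infinite variance. Its ambient estimator turns the error into a linear tilt, whose cost on a compact manifold is controlled by a first moment.

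The parameters require knowledge of $p$ and $K$. We have not optimized the dependence on $\sigma_2$ or the transient condition (3.3). The lower bound lets the dimension grow with the budget, so it does not exclude faster rates on a fixed manifold. Proposition 3.8 concerns only the parameters (3.1).

## Appendix A. Technical lemmas

The first lemma is the known vector form of the von Bahr–Esseen inequality [24].

**Lemma A.1.** If $a$ is deterministic and $\zeta_1,\dots,\zeta_n$ are independent centered random vectors, then

$$
\mathbb E\Big\|a+\sum_i\zeta_i\Big\|^p\le\|a\|^p+2\sum_i\mathbb E\|\zeta_i\|^p .
$$

*Proof.* The map $u\mapsto\|u\|^{p-2}u$ is $(p-1)$-Hölder with constant $2^{2-p}$ [22]. Integrating along a segment gives

$$
\|a+b\|^p\le\|a\|^p+p\langle\|a\|^{p-2}a,b\rangle+2\|b\|^p .
$$

Apply this to one summand at a time and take expectations. ∎

**Lemma A.2.** Let $\|g\|\le G$, $B\ge2G$ and $d=\operatorname{clip}_B(q)$. Then

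$$
\|d-g\|^p+\tfrac13G^{p-1}\|q-d\|\le\|q-g\|^p .
$$

*Proof.* We may assume $q\ne d$. Then $\|d\|=B$, and $q-d$ is a positive multiple of $d$. Hence $\langle d-g,q-d\rangle\ge\frac B2\|q-d\|$ and $0<\|d-g\|\le\frac32B$. By convexity,

$$
\|q-g\|^p-\|d-g\|^p\ge p\|d-g\|^{p-2}\langle d-g,q-d\rangle\ge\tfrac13B^{p-1}\|q-d\| .\qquad∎
$$

## Appendix B. Proofs for Section 4

### B.1 Proof of Lemma 4.1

Put $\delta=R(1-\sigma_2)/4$, and require

$$
\delta_0\le\min\Big\{\frac14,\ \frac{(1-\sigma_2)(1-\rho)\delta}{12}\Big\}.
$$

For small $c_0$, (3.3) gives $\sqrt nG\le\delta_0/\alpha$. Hence $\|\mathbf d_k\|\le2\delta_0/\alpha\le1/(2\alpha)$ for $k<\kappa$.

Double stochasticity gives $\hat s_k=\hat d_k$ and

$$
\|\mathbf s_{k+1}-\hat{\mathbf d}_{k+1}\|\le\sigma_2\|\mathbf s_k-\hat{\mathbf d}_k\|+\|\mathbf d_{k+1}-\mathbf d_k\| . \tag{B.1}
$$

Since $\mathbf s_0=\mathbf d_0$, it follows that for $k<\kappa$,

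$$
\alpha\|\mathbf v_k\|\le\alpha\|\mathbf s_k\|\le\frac{6\delta_0}{1-\sigma_2}\le\frac{(1-\rho)\delta}2 .
$$

Suppose that $k<\kappa$ and $\|\mathbf x_k-\bar{\mathbf x}_k\|\le\delta$, which holds at $k=0$. Then $\hat x_k$ and all points $\sum_jW_{ij}x_{j,k}-\alpha v_{i,k}$ lie within $2\delta$ of $\bar x_k$. In this region nearest points are unique, and $\Pi$ is Lipschitz with constant $R/(R-2\delta)=2/(1+\sigma_2)$. By the minimizing property of $\bar x_{k+1}$,

$$
\begin{aligned}
\|\mathbf x_{k+1}-\bar{\mathbf x}_{k+1}\|
&\le\|\mathbf x_{k+1}-\bar{\mathbf x}_k\|\\
&\le\frac2{1+\sigma_2}\big\|(W\otimes I)\mathbf x_k-\hat{\mathbf x}_k-\alpha\mathbf v_k\big\|\\
&\le\rho\|\mathbf x_k-\bar{\mathbf x}_k\|+2\alpha\|\mathbf v_k\|\le\delta .
\end{aligned}
$$

This completes the induction. Inequality (4.1) follows from $(\rho a+b)^2\le\rho a^2+b^2/(1-\rho)$. ∎

### B.2 Proof of Lemma 4.2

Let $w_i=\sum_jW_{ij}(x_{j,k}-x_{i,k})-\alpha v_{i,k}$, so that $x_{i,k+1}=\Pi(x_{i,k}+w_i)$. Since $\|W-I\|\le2$, and by (2.2),

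$$
\tfrac1n\sum_i\|w_i\|^2\le8m_k,\qquad \tfrac1n\|\mathbf x_{k+1}-\mathbf x_k\|^2\le32m_k . \tag{B.2}
$$

**Step 1: estimator error.** Write $\tilde g_i(x)=g_i(x,\xi_{i,k+1})-\operatorname{grad}f_i(x)$. The update for $q_{i,k+1}$ gives

$$
\zeta_{i,k+1}=\tilde g_i(x_{i,k+1})-\tilde g_i(x_{i,k})+\tau\tilde g_i(x_{i,k}).
$$

These vectors are conditionally independent and centered. Their conditional $L^p$ norms are at most $2L\|x_{i,k+1}-x_{i,k}\|+\tau\nu$. By (B.2) and Jensen's inequality,

$$
\tfrac1n\sum_i\mathbb E_k\|\zeta_{i,k+1}\|^p\le Cr_k . \tag{B.3}
$$

Applying Lemma A.1 to $(1-\tau)\mu_k+\sum_i\zeta_{i,k+1}/n$ proves (4.4). Applying Lemmas A.2 and A.1 to (4.2), and averaging over $i$, proves (4.5).

**Step 2: tracking error.** Clipping is nonexpansive and fixes $d_{i,k}$. Therefore

$$
\|d_{i,k+1}-d_{i,k}\|\le\|q_{i,k+1}-d_{i,k}\|\le L\|x_{i,k+1}-x_{i,k}\|+\tau\|e_{i,k}\|+\|\zeta_{i,k+1}\| .
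$$

On $\{k+1<\kappa\}$, the left side is at most $1/\alpha$. Its square is then at most $\alpha^{p-2}$ times its $p$-th power. Squaring (B.1) gives

$$
T_{k+1}\mathbf 1_{\{k+1<\kappa\}}\le\sigma_2T_k+\frac{\alpha^{p-2}}{1-\sigma_2}\cdot\frac1n\sum_i\|d_{i,k+1}-d_{i,k}\|^p .
$$

Now (B.2), (B.3) and $\tau^p\le\tau$ yield (4.6).

**Step 3: descent for a fixed tilt.** The constants in this step do not depend on $\delta_0$. Let $F=f+\langle\hat e_k,\cdot\rangle$ and $A=1+\|\hat e_k\|$. The field $\operatorname{grad}F(x)=\operatorname{grad}f(x)+P_x\hat e_k$ is bounded by $CA$ and is $CA$-Lipschitz. By Assumption 3.1 and (2.1),

$$
F(y)\le F(x)+\langle\operatorname{grad}F(x),y-x\rangle+CA\|y-x\|^2 .
$$

Put $h_i=\operatorname{grad}F(x_{i,k})$. Using (2.2), we obtain

$$
F(x_{i,k+1})-F(x_{i,k})\le\langle h_i,w_i\rangle+CA\|w_i\|^2 . \tag{B.4}
$$

The averaging part of $w_i$ contributes only a second-order term. Indeed, by symmetry of $W$,

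$$
\frac1n\sum_{i,j}W_{ij}\langle h_i,x_{j,k}-x_{i,k}\rangle
=-\frac1{2n}\sum_{i,j}W_{ij}\langle h_j-h_i,x_{j,k}-x_{i,k}\rangle\le CAX_k .
$$

For the gradient part, the estimation error cancels:

$$
h_i-v_{i,k}=P_{x_{i,k}}\Big[\frac1n\sum_j\big(\operatorname{grad}f_j(x_{i,k})-\operatorname{grad}f_j(x_{j,k})\big)+\hat d_k-s_{i,k}\Big].
$$

Consequently,

$$
\tfrac1n\sum_i\|h_i-v_{i,k}\|^2\le C(X_k+T_k). \tag{B.5}
$$

Since $\operatorname{grad}f(x_{i,k})=h_i-P_{x_{i,k}}\hat e_k$ and $\operatorname{grad}f$ is $L$-Lipschitz, averaging over $i$ and using (B.5) proves (4.8).

Next, average (B.4) over $i$. Use (B.2), (B.5) and $-\langle h,v\rangle\le-\frac12\|v\|^2+\frac12\|h-v\|^2$. This gives

$$
\frac1n\sum_i\big[F(x_{i,k+1})-F(x_{i,k})\big]\le-\frac\alpha2V_k+C\alpha T_k+C_1Am_k
$$

for a constant $C_1$. By (4.1),

$$
\frac{1-\rho}{16\alpha}(X_{k+1}-X_k)\le-\frac{(1-\rho)^2}{16\alpha}X_k+\frac\alpha4V_k .
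$$

On $\{k<\kappa\}$ we have $A\le(\alpha+\delta_0)/\alpha$. Choose $\delta_0$, and then $c_0$, so small that $C_1(\alpha+\delta_0)\le(1-\rho)^2/32$. The right sides of the last two displays then sum to at most

$$
-\frac{(1-\rho)^2}{32\alpha}\,m_k+C\alpha T_k .
$$

**Step 4: change of the tilt.** The remaining part of $\Phi_{k+1}-\Phi_k$ is $\langle\hat e_{k+1}-\hat e_k,\hat x_{k+1}\rangle$. The point $\hat x_{k+1}$ is determined before the new samples are drawn, and it has norm at most $D$. By (4.2),

$$
\mathbb E_k\langle\hat e_{k+1}-\hat e_k,\hat x_{k+1}\rangle
=-\langle\tau\hat e_k+\mathbb E_k\hat o_{k+1},\hat x_{k+1}\rangle
\le D\big(\tau\|\hat e_k\|+\gamma_k\big).
$$

Adding this to the bound from Step 3 proves (4.7). ∎
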